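\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\T}{\mathrm{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf On the Order of Convergence of Regularized and Delayed Barzilai-Borwein Methods for Nonquadratic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Barzilai-Borwein method has R-order $\sqrt2$ on two-dimensional quadratics. We show that superlinear convergence survives on nonquadratic functions, but that this order does not. For every function of two variables with a Lipschitz Hessian, the method converges doubly exponentially from almost every point near a nondegenerate minimizer. If two third derivatives are nonzero, its R-order is exactly $(3+\sqrt5)^{1/8}\approx1.2299$, with probability tending to one as the starting ball shrinks. Both results hold for every prescribed sequence of regularization parameters. In every dimension $n\ge3$, we prove that on a generic smooth function a fixed delay $d\ge n-1$ gives the exact R-order $2^{1/((n-1)(d+1)+1)}$ on an open set of starting points, however the parameters are chosen.
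\end{abstract}

\section{Introduction}

Let $f$ be a smooth function on $\mathbb R^n$, and let $x_*$ be a stationary point at which $A=\nabla^2f(x_*)$ is positive definite. We study the iteration
\begin{equation}\label{eq:iter}
x_{k+1}=x_k-\alpha_k^{-1}g_k,\qquad g_k=\nabla f(x_k).
\end{equation}
Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Given $\alpha_0>0$, a delay $d\ge1$ and parameters $\tau_k\in[0,\infty]$, set
\begin{equation}\label{eq:RBB}
\alpha_k=\frac{s_v^\T y_v+\tau_k\,y_v^\T y_v}{s_v^\T s_v+\tau_k\,s_v^\T y_v},\qquad v=\max\{k-d,0\},\quad k\ge1.
\end{equation}
For $d=1$ this is the regularized Barzilai-Borwein (RBB) method of An and Xu \cite{AX}, in the form studied in \cite{Xu}. The choices $\tau_k\equiv0$ and $\tau_k\equiv\infty$ give the two methods of Barzilai and Borwein (BB) \cite{BB}. Longer delays were introduced by Friedlander et al.\ \cite{FMMR}. We measure speed by the R-order $\liminf_k(-\ln\|g_k\|)^{1/k}$, which is taken to be infinite if the iteration terminates. An R-order above one means doubly exponential convergence.

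Much is known for quadratics. For $n=2$, the BB method has R-order $\sqrt2$ outside an exceptional set of initial data \cite{BB,Dai}. It converges in every dimension \cite{Ray}, at an R-linear rate \cite{DL} whose sharp worst-case value is found in \cite{YY}. Dai and Fletcher \cite{DF} used a model for the logarithms of the gradient components to predict when such methods are superlinear. Gu proved superlinear convergence of BB on an open set for $n=3$ \cite{Gu3}, and doubly exponential convergence of cyclic steepest descent with long cycles from almost every point \cite{GuC}. Li, Jiang and Hong \cite{LJH} found open sets on which BB is only linear, for every $n\ge4$.

For nonquadratic functions, local R-linear convergence is known \cite{DL,DHSZ}. We know of no published superlinear result for these methods on nonquadratic functions when $n\ge2$. Such a result does not follow by linearization. On a two-dimensional quadratic, the speed of BB comes from the accuracy with which $\alpha_k$ approximates an eigenvalue. The error of this approximation soon becomes much smaller than $\|x_k-x_*\|$, so a cubic term cannot be neglected, however close to $x_*$ one starts.

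Our starting point is the approach of Xu \cite{Xu}. There the logarithm of the ratio of two parts of the gradient is studied through a forced difference equation, and it is suggested that delays accelerate gradient methods in any dimension. We show that regularization adds only a bounded term to the two-dimensional equation, whereas a cubic term in $f$ makes the equation saturate. This leads to three results.

\begin{itemize}
\item For $n=2$ and $d=1$, the R-order exceeds an absolute constant greater than one, from almost every nearby starting point and for every function with a Lipschitz Hessian (Theorem~\ref{thm:ae}).
\item For a generic function of two variables, the typical R-order is exactly $(3+\sqrt5)^{1/8}$ (Theorem~\ref{thm:order}). The quasi-periodic oscillation of the quadratic case locks into a cycle in which the dominant gradient component changes three times every eight steps.
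\item For a generic function of $n\ge3$ variables and any $d\ge n-1$, the R-order is exactly $2^{1/((n-1)(d+1)+1)}$ on an open set of starting points (Theorem~\ref{thm:delay}). Here the cubic terms are what makes the fast regime stable.
\end{itemize}

The linear recurrence used below goes back to \cite{BB,Dai}, and its regularized form to \cite{Xu}. Tracking the logarithms of all components follows \cite{DF,Gu3}. The proofs do not rely on results from these papers.

Section~\ref{sec:two} treats functions of two variables, and Section~\ref{sec:delay} treats delayed methods in higher dimensions. Section~\ref{sec:par} discusses the regularization parameter, and Section~\ref{sec:ex} gives an example.

\section{Convergence analysis}\label{sec:two}

\subsection{Preliminary settings}

Throughout, $\nabla^2f$ is Lipschitz near $x_*=0$ and $A=\operatorname{diag}(\lambda_i)$ has distinct positive eigenvalues. The scalar $\alpha_0$ lies in a fixed compact interval $J\subset(0,\infty)$ of positive length. The constants $C,c>0$, and those in $O(\cdot)$ and $\asymp$, may depend on $f$, $J$ and $d$, but not on $k$ or the $\tau_k$. In statements of the form $-\ln\|g_k\|\asymp\rho^k$ they may also depend on the orbit. Write
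\[
N_k=\|g_k\|_\infty,\qquad \ell_k^{(i)}=-\ln|g_k^{(i)}|,\qquad m_k=\min_i\ell_k^{(i)}=-\ln N_k .
\]
We call $\ell_k^{(i)}$ the \emph{depth} of component $i$. A component of least depth is a \emph{leader}.

With $H_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$ we have $y_k=H_ks_k$, and hence
\begin{equation}\label{eq:exact}
g_{k+1}=(I-\alpha_k^{-1}H_k)g_k,\qquad
\alpha_k=\frac{g_v^\T H_v(I+\tau_kH_v)g_v}{g_v^\T(I+\tau_kH_v)g_v}.
\end{equation}
While the iterates remain in a small ball, the $\alpha_k$ stay in a fixed compact subset of $(0,\infty)$. Also $\|x_k\|\asymp N_k$, $N_{k+1}\le CN_k$ and $H_k=A+O(N_k)$. Therefore
\begin{align}
g_{k+1}^{(i)}&=(1-\lambda_i/\alpha_k)\,g_k^{(i)}+O(N_k^2),\label{eq:g}\\
\alpha_k&=\frac{\sum_i\lambda_i\omega_{k,i}(g_v^{(i)})^2}{\sum_i\omega_{k,i}(g_v^{(i)})^2}+O(N_v),
\qquad \omega_{k,i}=\frac{1+\tau_k\lambda_i}{1+\tau_k}\asymp1.\label{eq:a}
\end{align}
If $f\in C^3$, let $f_{ijl}$ denote its third derivatives at $0$. Then
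\begin{equation}\label{eq:H}
H_k^{ij}=A^{ij}+\tfrac12\sum_lf_{ijl}\,\big(x_k^{(l)}+x_{k+1}^{(l)}\big)+o(N_k).
\end{equation}

For the rest of this section, $n=2$, $d=1$ and $\lambda_1<\lambda_2$. Set
\[
z_k=\ell_k^{(2)}-\ell_k^{(1)},\qquad
\zeta=\frac{1+\mathrm i\sqrt7}{2},\qquad
Z_k=z_k-\bar\zeta z_{k-1},\qquad
\varphi_k=\ln\frac{\omega_{k,2}}{\omega_{k,1}}\in\Big[0,\ln\frac{\lambda_2}{\lambda_1}\Big].
\]
Then $|\zeta|=\sqrt2$, and $|Z_k|$ is within a factor $2$ of $\max\{|z_k|,|z_{k-1}|\}$. We put $|Z_k|=\infty$ if a component of $g_k$ or $g_{k-1}$ vanishes. Call $k\ge1$ a \emph{linear index} if $|Z_k|\le m_{k-1}/20$, and write $z^\pm=\max\{\pm z,0\}$.

\begin{lemma}\label{lem:basic}
If $x_0$ is close enough to $0$, then the following hold until termination.
\begin{enumerate}
\item[(a)] $m_{k+j}\ge m_k+cj-C$ for all $k,j\ge0$.
\item[(b)] If $k$ is a linear index, then
\[
Z_{k+1}=\zeta Z_k+\varphi_k+O(e^{-m_{k-1}/2}),\qquad
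\ell_{k+1}=\ell_k+2(z_{k-1}^+,z_{k-1}^-)+O(1).
\]
\item[(c)] $m_{k+2}\ge m_k+\min\{|z_k|,m_k\}-C$.
\item[(d)] $|Z_{k+1}|\ge\frac14\min\{|Z_k|,m_{k-1}\}-C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $a_k=|g_k^{(1)}|$ and $b_k=|g_k^{(2)}|$. If $b_{k-1}\ge2a_{k-1}$, then \eqref{eq:a} gives $|1-\lambda_2/\alpha_k|\le\frac12$. Otherwise $b_{k+1}\le CN_{k-1}\le Ca_{k-1}$. So for $k\ge1$,
\[
a_{k+1}\le\Big(1-\frac{\lambda_1}{2\lambda_2}\Big)a_k+\eta(a_k+b_k),\qquad
b_{k+1}\le\tfrac12b_k+Ca_{k-1}+\eta(a_k+b_k),
\]
where $\eta$ tends to zero with the radius of the ball. The associated nonnegative linear system has spectral radius below one when $\eta=0$, and hence for small $\eta$. Comparison with it, started at any index, keeps the iterates in the ball and proves (a).

(b) Without its error term, \eqref{eq:a} gives
\[
\frac{\alpha_k-\lambda_1}{\lambda_2-\alpha_k}=e^{\varphi_k-2z_{k-1}},\qquad
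\alpha_k-\lambda_1\asymp e^{-2z_{k-1}^+},\qquad
\lambda_2-\alpha_k\asymp e^{-2z_{k-1}^-}.
\]
The errors in \eqref{eq:g} and \eqref{eq:a} have relative size $O(N_{k-1}e^{2|z_{k-1}|+|z_k|})=O(e^{-m_{k-1}/2})$. This proves the formula for $\ell_{k+1}$ and gives
\begin{equation}\label{eq:lin}
z_{k+1}=z_k-2z_{k-1}+\varphi_k+O(e^{-m_{k-1}/2}).
\end{equation}
Now use $\zeta+\bar\zeta=1$ and $\zeta\bar\zeta=2$.

(c) Let $j$ be a leader of $g_k$. Then $\alpha_{k+1}-\lambda_j=O(e^{-2|z_k|}+N_k)$. By \eqref{eq:g}, both components of $g_{k+2}$ are $O(e^{-|z_k|}N_k+N_k^2)$.

(d) Let $j$ be a leader of $g_{k-1}$ and $i$ the other index. By \eqref{eq:g} and \eqref{eq:a},
\[
|g_{k+1}^{(j)}|\le C(e^{-2|z_{k-1}|}+N_{k-1})N_k,\qquad
|g_{k+1}^{(i)}|\ge ce^{-|z_k|}N_k-CN_k^2 .
\]
Either $|z_k|\ge m_k-C$, or the last term can be absorbed. In both cases
$|z_k|+|z_{k+1}|\ge\min\{2|z_{k-1}|,m_{k-1}\}-C$.
This proves (d) when $|z_{k-1}|\ge|Z_k|/2$. Otherwise $|Z_{k+1}|\ge|z_k|/2\ge|Z_k|/4$.
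\end{proof}

\subsection{Superlinear convergence from almost every point}

\begin{theorem}\label{thm:ae}
Let $n=2$ and $d=1$. There are an absolute constant $\rho_0>1$ and a ball $U$ centered at $x_*$ with the following properties.
\begin{enumerate}
\item[(i)] For all $x_0\in U$, $\alpha_0\in J$ and $(\tau_k)$, either $(z_k)$ is bounded or the R-order is at least $\rho_0$.
\item[(ii)] For each prescribed sequence $(\tau_k)$ and almost every $x_0\in U$, the R-order is at least $\rho_0$ for every $\alpha_0\in J$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may ignore terminating orbits. By Lemma~\ref{lem:basic}(b), there is $K$ such that $|Z_{k+1}|\ge1.3|Z_k|$ at every linear index with $|Z_k|\ge K$. Choose $U$ so small that all $m_k$ are large compared with $K$ and with the constants of the lemma. Say that an orbit \emph{stalls} if $|Z_k|<K$ for all $k\ge1$.

(i) Suppose $|Z_{k_0}|\ge K$. If all $k\ge k_0$ are linear, then $m_{k-1}\ge20|Z_k|\ge1.3^{k-k_0}K$.

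Otherwise let $k$ be a nonlinear index and put $\mu=m_{k-1}$. One of $|z_{k-1}|$, $|z_k|$ exceeds $\mu/40$. So parts (a) and (c) of the lemma give $m_j\ge1.02\mu$ for all $j\ge k+2$. Three applications of (d) give $|Z_{k+3}|\ge\mu/2000\ge K$.

Let $k'\le\infty$ be the first nonlinear index with $k'\ge k+3$. For $k+3\le j<k'$ we have $m_{j-1}\ge20|Z_j|\ge1.3^{j-k-3}\mu/100$. Since also $m_j\ge m_{j-1}/2$,
\[
m_{j-1}\ge\max\{1.02,\ 1.3^{j-k-4}/200\}\,\mu\ge\rho_0^{\,j-k}m_{k-1}\qquad(k+3\le j\le k')
\]
for an absolute $\rho_0\in(1,1.3)$. Repeating the argument from $k'$ shows that every orbit that does not stall has R-order at least $\rho_0$.

(ii) On a stalling orbit, \eqref{eq:g} and \eqref{eq:a} show that $|\alpha_k-\lambda_i|\ge c$ for all $k$, and that $\alpha_k\in(\lambda_1,\lambda_2)$ for $k\ge1$. Divide these orbits into finitely many classes, according to the signs of $g_0^{(i)}$ and $\alpha_0-\lambda_i$. Within a class, all later signs agree.

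Use the coordinates $u_k=\ell_k^{(1)}$, $z_k$ and $\beta_k=\ln|(\alpha_k-\lambda_1)/(\alpha_k-\lambda_2)|$. The last two are bounded, and the iteration reads
\[
z_{k+1}=z_k+\beta_k+E_1,\qquad
\beta_{k+1}=-2z_k+\varphi_{k+1}+E_2,\qquad
u_{k+1}=u_k-\ln|1-\lambda_1/\alpha_k|+E_3 .
\]
The $E_i$ are smooth functions of $(z_k,\beta_k,H_k)$ that vanish when $H_k=A$. The matrix $H_k-A$ and its local Lipschitz constant in $(u_k,z_k,\beta_k)$ are $O(N_k)$, because $x_k$ and $x_{k+1}$ have derivatives $O(N_k)$ in these coordinates. So the $E_i$ have Lipschitz constants at most $\eta$, where $\eta\to0$ as $U$ shrinks.

The linear map $(z,\beta)\mapsto(z+\beta,-2z)$ has eigenvalues $\zeta,\bar\zeta$, so it multiplies a suitable norm by $\sqrt2$. For two orbits in one class, let $D_k$ be the distance between their pairs $(z_k,\beta_k)$ in this norm, and let $F_k$ be the distance between their values of $u_k$. Then
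\[
D_{k+1}\ge\sqrt2D_k-\eta(D_k+F_k),\qquad F_{k+1}\le F_k+C_1D_k+\eta(D_k+F_k).
\]
For small $\eta$, the inequality $F_k\le10C_1D_k$ is therefore preserved, and it forces $D_{k+1}\ge1.3D_k$. As $D_k$ is bounded, we conclude that $D_0\le F_0/(10C_1)$.

Thus $z_0$ is a Lipschitz function of $u_0$ on each class, and the possible $g_0$ form a null set. So do the possible $x_0$, since $\nabla f$ is a diffeomorphism on $U$.
\end{proof}

\begin{remark}
The excluded case $\lambda_1=\lambda_2$ is immediate. There \eqref{eq:g} and \eqref{eq:a} give $N_{k+1}\le CN_kN_{k-1}$, as for the secant method.
\end{remark}

\subsection{A saturated difference equation and its solutions}

For $u\in\mathbb R^2$, put $m(u)=\min\{u_1,u_2\}$ and $z(u)=u_2-u_1$. When $m(u)>0$, define
\[
h(u)=\big(\min\{2z(u)^+,m(u)\},\ \min\{2z(u)^-,m(u)\}\big).
\]
Our model for the depths is
\begin{equation}\label{eq:model}
\ell_{k+1}=\ell_k+h(\ell_{k-1}).
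\end{equation}
It iterates the continuous, positively homogeneous map $\Phi(u,u')=(u',u'+h(u))$. Compared with \eqref{eq:lin}, the term $2z_{k-1}$ is now cut off at $\pm m_{k-1}$. Call a pair $(u,u')$ with positive entries \emph{regular} if
\begin{equation}\label{eq:regular}
2|z(u)|\ne m(u)\qquad\text{and}\qquad u'_i+h_i(u)<m(u')+u'_{3-i}\quad(i=1,2).
\end{equation}
Regular pairs form an open cone.

\begin{lemma}\label{lem:step}
Let $f\in C^3$ and $f_{111}f_{222}\ne0$. Let $\mathcal K$ be a compact set of regular pairs. If $R$ is large and an orbit of the method has $(\ell_{k-1},\ell_k)\in R\mathcal K$, then
\[
\ell_{k+1}=\ell_k+h(\ell_{k-1})+O(1),
\]
uniformly in $R$ and $\tau_k$.
\end{lemma}

\begin{proof}
By \eqref{eq:exact},
\[
\alpha_kg_{k+1}^{(i)}=(\alpha_k-H_k^{ii})\,g_k^{(i)}+O\big(N_k|g_k^{(3-i)}|\big).
\]
In view of the second condition in \eqref{eq:regular}, it suffices to prove $|\alpha_k-H_k^{ii}|\asymp e^{-h_i(\ell_{k-1})}$.

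Let $j$ be a leader of $g_{k-1}$ and put $\sigma=e^{-|z_{k-1}|}$. For $i\ne j$, the claim follows from \eqref{eq:a}. It also follows for $i=j$ if $2|z_{k-1}|<m_{k-1}$, because then $N_{k-1}=o(\sigma^2)$.

In the remaining case $\sigma^2=o(N_{k-1})$. The matrix $H_{k-1}$ has an eigenvector at angle $O(\sigma+N_{k-1})$ from $g_{k-1}$, with eigenvalue $H_{k-1}^{jj}+O(N_{k-1}^2)$. Hence $\alpha_k=H_{k-1}^{jj}+o(N_{k-1})$. Lemma~\ref{lem:basic}(c) gives $\|x_{k+1}\|=o(N_{k-1})$. So by \eqref{eq:H},
\[
\alpha_k-H_k^{jj}=\tfrac12\sum_lf_{jjl}\big(x_{k-1}^{(l)}-x_{k+1}^{(l)}\big)+o(N_{k-1})
=\frac{f_{jjj}}{2\lambda_j}\,g_{k-1}^{(j)}+o(N_{k-1}).
\]
Its modulus is $\asymp e^{-m_{k-1}}$, as required.
\end{proof}

In the rest of this subsection, $\ell_k$ denotes an exact solution of \eqref{eq:model}. A \emph{phase} begins at time $k$ if $z_{k-1}z_k<0$. The next step deepens the previous leader, so $m_{k+1}=m_k$. We describe the phase by
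\[
(m,p,q)=(m_k,|z_k|,|z_{k+1}|),
\]
and assume $0<p<q<m$. Put $P_1=\min\{2p,m\}$, $P_2=\min\{2q,m\}$ and $t=P_1-q$. The leader gains depth $P_1$ at time $k+2$ and $P_2$ at time $k+3$.

If $t>0$, the leader changes at time $k+2$, and we call the phase \emph{short}. If $t<0$, the phase is \emph{long}. In that case the leader still leads at time $k+2$, by $-t$. It loses the lead at time $k+3$, and gains a further $P_3=\min\{-2t,m+P_1\}$ at time $k+4$. The next phase is therefore
\begin{equation}\label{eq:phase}
(m',p',q')=
\begin{cases}
(m+q,\ t,\ t+P_2),&t>0,\\
(m+q,\ t+P_2,\ t+P_2+P_3),&t<0.
\end{cases}
\end{equation}
Again $0<p'<q'<m'$. For the last inequality, use $P_1+P_2<m+2q$ in a short phase, and $q'\le m-t<m+q$ in a long one.

Call time $k$ a \emph{tie} if $z_k=0$ or $2|z_k|=m_k$. Along an orbit without ties we thus have $|z_k|<m_k$ throughout. Moreover, every pair $(\ell_{k-1},\ell_k)$ is regular:
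\begin{itemize}
\item If $i$ leads at time $k$, then either $h_i=0$ or $h_i\le m_{k-1}<\ell_{k-1}^{(3-i)}\le\ell_k^{(3-i)}$.
\item If $i$ does not lead, then $\ell_{k+1}^{(i)}$ equals $m_k+|z_k|$ or, with $m_{k+1}=m_k$, equals $m_{k+1}+|z_{k+1}|$. Both are less than $2m_k$.
\end{itemize}

\begin{proposition}\label{prop:model}
For almost every initial phase with $0<p<q<m$, the orbit has no ties and enters the set of phases
\[
\mathcal A=\{2p>m,\ 3q<2m\}.
\]
From $\mathcal A$ it returns to $\mathcal A$ after three phases, which take eight steps, by the map
\begin{equation}\label{eq:return}
(m,p,q)\longmapsto(4m+2q,\ 4m-2q,\ 2m+2q).
\end{equation}
\end{proposition}

\begin{proof}
Put $e=m-q$ and $\tilde t=2p-q$, so that $t=\min\{\tilde t,e\}$. Call a phase \emph{saturated} if $2p>m$, that is, if $\tilde t>e$. On unsaturated phases, each linear branch of \eqref{eq:phase} is invertible. After discarding a null set, we may therefore assume that no tie occurs up to the start of the first saturated phase.

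\emph{Step 1: reaching a suitable short phase.}
While $2q<m$, we have $q'\ge2q$, and hence $q'/m'\ge\frac43\,q/m$. So eventually $2q>m$. This persists, because then $q'>m>m'/2$. From then on, \eqref{eq:phase} reads
\begin{equation}\label{eq:mature}
(m',\tilde t',q')=
\begin{cases}
(m+q,\ t-m,\ m+t),&t>0,\\
(m+q,\ m+3t,\ m-t),&t<0,\ m+q+3t>0,\\
(m+q,\ -q,\ 2m+q+2t),&t<0,\ m+q+3t<0.
\end{cases}
\end{equation}
A short phase is followed by a long one. If two long phases are consecutive, then $t'/m'>-\frac12$ and $t'/m'+\frac12\ge3(t/m+\frac12)$. So every run of long phases ends, and it ends through the second line of \eqref{eq:mature}, where $\tilde t'+3q'=4m>2m'$.

Consequently the orbit reaches a phase with
\begin{equation}\label{eq:adm}
2q>m,\qquad 0<t\le e,\qquad t+3q>2m.
\end{equation}
Every saturated phase satisfies \eqref{eq:adm}, so this happens no later than the first saturated phase.

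\emph{Step 2: the next short phase.}
Assume \eqref{eq:adm} and scale so that $m=1$. Suppose first that $t>e/4$. By \eqref{eq:mature}, the next triples $(m,\tilde t,q)$ are
\[
(1+q,\,t-1,\,1+t),\qquad(2+q+t,\,q-2+3t,\,2+q-t),\qquad(4+2q,\,4q-4+10t,\,4-2t).
\]
The first two phases are long. The third triple is the image of $(1,t,q)$ under the invertible linear map
\[
M(m,t,q)=(4m+2q,\ -4m+10t+4q,\ 4m-2t).
\]
There are three cases, apart from ties.

(a) If $t>2e/5$, the third phase is short and satisfies \eqref{eq:adm}. If it is saturated, then $8t>4-2q$. This implies $6t+4q>4$, so the phase lies in $\mathcal A$.

(b) If $e/4<t<2e/5$, the third phase is long, and the fourth triple is
\[
(8+2q-2t,\ 14q-8+30t,\ 8-2q-10t).
\]
For this phase, $2p-m$ and $2m-3q$ take the values $10q-8+22t$ and $10q-8+26t$. Both exceed $(9q-5)/2$. This is positive, because \eqref{eq:adm} and $t<2e/5$ give $q>8/13$. So the phase lies in $\mathcal A$.

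(c) If instead $t<e/4$, the first triple is unchanged, and the next three are
\begin{gather*}
(2+q+t,\,-1-t,\,1+2q+3t),\qquad(3+3q+4t,\,q-1-2t,\,3+q+2t),\\
(6+4q+6t,\,6q-2t,\,4+2q+6t).
\end{gather*}
For the last phase, the same two quantities are $4q-2-2t>(9q-5)/2>0$ and $2q-6t>0$. So it lies in $\mathcal A$.

A phase in $\mathcal A$ has $t=e$ and falls under (a). Its third triple is $(4+2q,6-6q,2+2q)$, which is saturated because $q<2/3$. This proves \eqref{eq:return} and the invariance of $\mathcal A$.

\emph{Step 3: the exceptional set.}
Let $w=(m,t,q)$ belong to the first phase satisfying \eqref{eq:adm}. By Step 2, the orbit reaches $\mathcal A$ without ties, unless one of the following occurs:
\begin{itemize}
\item $M^jw$ lies in $\{4t=e\}$ for some $j\ge0$, or in $\{t=0\}\cup\{t=e\}$ for some $j\ge1$;
\item the orbit follows $M$ forever, without further saturation.
\end{itemize}
In the second case $M^jw=O(6^j)$. The characteristic polynomial $\mu^3-14\mu^2+40\mu+32$ of $M$ has a root in $(9,10)$. So $w$ lies in the kernel of the corresponding left eigenvector, which is an $M$-invariant plane.

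Thus the exceptional $w$ lie in countably many planes. On each linear branch, the map from the initial phase to $w$ is either invertible or, if $w$ is saturated, onto the plane $\Pi=\{t=e\}$. It remains to check that no exceptional plane equals $\Pi$.

The vector $(2,1,1)$ lies in $\Pi$ and has $4t\ne e$. By induction, $(M/2)^j(2,1,1)\equiv(1,3,3)\pmod 4$ for all $j\ge1$. These vectors have $t$ odd and $e\equiv2\pmod4$, so $t\ne0$, $t\ne e$ and $4t\ne e$. In particular, $\Pi$ is not $M$-invariant. This completes the proof.
\end{proof}

\subsection{The exact order for functions of two variables}

\begin{theorem}\label{thm:order}
Let $n=2$, $d=1$, $f\in C^3$ and $f_{111}f_{222}\ne0$. Consider the property
\begin{equation}\label{eq:order}
-\ln\|g_k\|\asymp(3+\sqrt5)^{k/8}.
\end{equation}
\begin{enumerate}
\item[(i)] For each $\alpha_0\notin\{\lambda_1,\lambda_2\}$, there is an open set of points $x_0$, with $x_*$ in its closure, on which \eqref{eq:order} holds for all sequences $(\tau_k)$.
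\item[(ii)] Prescribe any sequence $(\tau_k)$. Choose $x_0$ uniformly in the ball of radius $r$ about $x_*$, and independently choose $\alpha_0$ uniformly in $J$. Then the probability of \eqref{eq:order} tends to $1$ as $r\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The map \eqref{eq:return} has eigenvalues $3\pm\sqrt5$ and $0$. Its orbits in $\mathcal A$ converge in direction to $(1,p_*,q_*)\in\mathcal A$, where $q_*=(\sqrt5-1)/2$ and $p_*=(2-q_*)/(2+q_*)$. Let
\[
w_*=\big((1,1+p_*),(1,1+q_*)\big).
\]
Eight steps exchange the leader, so $\Phi^{16}w_*=(3+\sqrt5)^2w_*$. This orbit has no ties, so $\Phi^{16}$ agrees near $w_*$ with a linear map $B$. The range of $B$ lies in the space $\{u_1=u_1'\}$, on which $B$ is the square of \eqref{eq:return}. Hence $(3+\sqrt5)^2$ is a simple eigenvalue of $B$, and the others have modulus below one.

By Lemma~\ref{lem:step}, sixteen steps of the method act as $w\mapsto Bw+O(1)$ on large pairs $w=(\ell_{k-1},\ell_k)$ in a narrow open cone about $w_*$. Split $w$ along $w_*$ and the complementary invariant subspace. The second part stays bounded, and the coefficient of $w_*$ obeys $a\mapsto(3+\sqrt5)^2a+O(1)$. So, for a suitable such cone, every orbit that enters it with a large enough norm stays in it and satisfies \eqref{eq:order}. We say that such an orbit is \emph{trapped}.

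(i) Take $\ell_0/R$ close to $u=(1,1+q_*)$, with $R$ large. Then $\ell_1=\ell_0+O(1)$ by \eqref{eq:g}. The pair $(u,u)$ is regular, and $\Phi(u,u)=\Phi w_*$. So the orbit is trapped after sixteen steps.

(ii) We first describe the model orbits that emerge from the linear regime. For $w\in\mathbb C\setminus\{0\}$, define real numbers $\hat z_j$ by $\hat z_j-\bar\zeta\hat z_{j-1}=\zeta^jw$. For sufficiently negative $j$, the vectors
\[
\Gamma_j(w)=(1,1)+2\sum_{i\le j-2}(\hat z_i^+,\hat z_i^-)
\]
satisfy $z(\Gamma_j)=\hat z_j$ and solve \eqref{eq:model}. Continue this solution to all $j$.

For almost every $w$, no $\hat z_j$ vanishes, and a phase begins at some very negative $j$. For a fixed such $j$, the pair $(p,q)$ is locally an invertible linear function of $w$, and $m=1+S(w)$ with $S$ continuous and positively homogeneous. The exceptional phases of Proposition~\ref{prop:model} form a null cone. Its preimage under the homogeneous shear $(a,w)\mapsto(a+S(w),w)$ is again a null cone, so its slice $a=1$ is null. Hence there is a set $G\subset\mathbb C$ of full measure such that, for $w\in G$, the orbit $\Gamma(w)$ has no ties and enters $\mathcal A$.

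Now write $x_0=r\xi$ and $R=\ln(1/r)$. For almost every $(\xi,\alpha_0)$, as $r\to0$,
\[
z_0\to\ln\Big|\frac{\lambda_1\xi_1}{\lambda_2\xi_2}\Big|,\qquad
z_1-z_0\to\ln\Big|\frac{\alpha_0-\lambda_1}{\alpha_0-\lambda_2}\Big|.
\]
These two limits are independent and have densities. Therefore
\[
b=\zeta^{-1}\lim_{r\to0}Z_1+\sum_{i\ge1}\varphi_i\zeta^{-i-1}
\]
has a density on $\mathbb C$.

Take any sequence $r_\nu\to0$. After passing to a subsequence, choose integers $k_\nu=O(\ln R_\nu)$ with $\zeta^{k_\nu}/R_\nu\to\theta\ne0$. Almost surely $\theta b\in G$. Fix such a pair $(\xi,\alpha_0)$ and a sufficiently negative $j$.

For $k\le k_\nu+j$ we have $m_k\ge R_\nu-O(1)$. By induction with Lemma~\ref{lem:basic}(b), all these indices are linear and $Z_k=\zeta^k(b+o(1))+O(1)$. Summing the second formula of Lemma~\ref{lem:basic}(b) now gives
\[
\ell_{k_\nu+j}/R_\nu\longrightarrow\Gamma_j(\theta b).
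\]
Lemma~\ref{lem:step} extends this convergence, one step at a time, to every fixed $j$. Since $\Gamma(\theta b)$ enters the open cone about $w_*$, the orbit of the method is trapped for all large $\nu$.

By dominated convergence, the probability of \eqref{eq:order} tends to one along the subsequence. The sequence $r_\nu$ was arbitrary, so (ii) follows.
\end{proof}

\section{Multi-step delayed methods in any dimension}\label{sec:delay}

With a longer delay, each leader is reduced many times in succession. It cannot become arbitrarily small, because the cubic terms feed the square of the next leader back into it. Its depth is thus reset to twice the depth of that leader. The reset erases the errors made during the reduction and keeps the components in cyclic order.

In this section, components are indexed modulo $n$, and the eigenvalues may be labelled in any order.

\begin{theorem}\label{thm:delay}
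Let $n\ge3$, $d\ge n-1$ and $f\in C^3$. Assume that $f_{i,i+1,i+1}\ne0$ for every $i$ modulo $n$, and that $\alpha_0$ is not an eigenvalue of $A$. Then there is an open set of points $x_0$, with $x_*$ in its closure, such that for all sequences $(\tau_k)$ the method \eqref{eq:iter}--\eqref{eq:RBB} satisfies
\[
-\ln\|g_k\|\asymp2^{k/((n-1)(d+1)+1)}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the levels.}
Call $t\ge0$ \emph{long} if it is a positive multiple of $n-1$, and \emph{short} otherwise. For an increasing sequence $(L_t)$, put
\[
\Delta_t=L_{t+1}-L_t,\qquad h_t=\min\{2\Delta_t,L_t\},\qquad \delta_t=\Delta_t-2\Delta_{t-1}.
\]
We need $L_{n-1}<2L_0$ and
\begin{align}
t\text{ short:}\quad&2\Delta_t<L_t<2d\Delta_t,\qquad \Delta_{t+1}<\Delta_t\ \text{ if $t+1$ is short};\label{eq:short}\\
t\text{ long:}\quad&0<\delta_t<\Delta_{t-1},\qquad \Delta_t<L_t,\qquad h_t-\delta_t>\Delta_{t+1},\qquad dh_t-\delta_t>L_{t+1}.\label{eq:long}
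\end{align}
For small $\varepsilon>0$, these conditions hold for the sequence
\[
\bar L_t=n-1+t-\varepsilon t^2\quad(0\le t\le n-1),\qquad \bar L_{t+n-1}=2\bar L_t\quad(t\ge1).
\]
By scaling, it suffices to check $t\le n-1$. For $t\le n-2$ we have $\Delta_t=1-(2t+1)\varepsilon$ and $n-1\le\bar L_t\le2n-3<2d$. For $t=n-1$ we have $\Delta_{n-1}=2\bar L_1-\bar L_{n-1}>2\Delta_0>2\Delta_{n-2}$, so $\delta_t>0$. The other conditions follow because, as $\varepsilon\to0$,
\[
(\Delta_{t-1},\Delta_t,\Delta_{t+1},L_t,L_{t+1},h_t,\delta_t)\to(1,2,2,2n-2,2n,4,0).
\]

Fix $\varepsilon$. Our open set consists of the points $x_0$ for which $L_t:=\ell_0^{(t)}$ satisfies $|L_t-R\bar L_t|<\eta R$ for $0\le t\le n-1$, with $\eta$ small and some large $R$. We shall define further levels with
\begin{equation}\label{eq:levels}
L_{t+n-1}=2L_t+O(1)\qquad(t\ge1).
\end{equation}
This gives $L_t/(R\bar L_t)=1+O(\eta+1/R)$, uniformly in $t$. So all the strict inequalities above hold for $(L_t)$, with margins at least $cL_t$. Below, depths are stated up to $O(1)$, and $o(1)$ is uniform in $t$ as $R\to\infty$.

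\emph{Step 2: the induction hypothesis.}
Put $T_1=2$. Let $T_{t+1}=T_t+d+1$ if $t$ is short, and $T_{t+1}=T_t+d+2$ if $t$ is long. We claim that for each $t\ge1$:
\begin{enumerate}
\item[(A)] At time $T_t$, components $t,\dots,t+n-2$ have depths $L_t,\dots,L_{t+n-2}$.
\item[(B)] At time $T_t$, component $t-1$ has depth $L_t+\Delta_{t-1}$ if $t-1$ is short, and at least $L_t+h_{t-1}-\delta_{t-1}$ if $t-1$ is long.
\item[(C)] The scalars $\alpha_{T_t},\dots,\alpha_{T_t+d-1}$ equal $\lambda_{t-1}+O(e^{-h_{t-1}})$. If $t-1$ is long, the last of them is only required to be $\lambda_{t-1}+o(1)$.
\end{enumerate}
The first step of the method changes all depths by $O(1)$, because $L_{n-1}<2L_0$. The scalars $\alpha_1,\dots,\alpha_{d+1}$ come from $g_0$ or $g_1$, so by \eqref{eq:a} they are at distance $\asymp e^{-2\Delta_0}$ from $\lambda_0$. With \eqref{eq:g}, this proves (A)--(C) for $t=1$.

Assume (A)--(C) for $t$. Put $i=t-1$, $K=T_t+d$ and $N=e^{-L_t}$. The components in (A) are much larger than $N^2$, so by \eqref{eq:g} and (C) they keep their depths up to time $K$. Each step with $\alpha_k=\lambda_i+O(e^{-h_{t-1}})$ takes the depth $\ell$ of component $i$ to at least $\min\{\ell+h_{t-1},2L_t\}$.

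Two facts now follow from (B), \eqref{eq:short} and \eqref{eq:long}. First, component $i$ is $o(e^{-L_{t+1}})$ at times $T_t+1,\dots,K$, and also at time $T_t$ if $t$ is short. Second,
\begin{equation}\label{eq:forget}
(1-\lambda_i/\alpha_{K-1})\,g_{K-1}^{(i)}=o(N^2).
\end{equation}
Here we use $(2d+1)\Delta_{t-1}>L_t$ if $t-1$ is short, and $dh_{t-1}-\delta_{t-1}>L_t$ if it is long.

\emph{Step 3: the change of leader.}
The scalars $\alpha_K,\dots,\alpha_{K+d}$ come from the times $T_t,\dots,K$.

If $t$ is short, component $t+1$ is the second largest at all these times, and the remaining ones are negligible compared with it. So these scalars are at distance $\asymp e^{-2\Delta_t}$ from $\lambda_t$. At time $K+1$, component $t$ has depth $L_t+2\Delta_t=L_{t+1}+\Delta_t$. This gives (B) and (C) for $t+1$.

If $t$ is long, component $i$ is the second largest at time $T_t$. Hence $|\alpha_K-\lambda_t|\asymp e^{-2\Delta_{t-1}}$, while $\alpha_{K+1},\dots,\alpha_{K+d}$ equal $\lambda_t+O(e^{-h_t})$. At time $K+1$, component $t$ has depth $L_{t+1}-\delta_t$. It still dominates, so $\alpha_{K+d+1}=\lambda_t+o(1)$. One more step increases its depth by at least $h_t$. Again (B) and (C) hold for $t+1$.

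In both cases, components $t+1,\dots,t+n-2$ keep their depths, and $\|x_{K+1}\|=o(N)$.

\emph{Step 4: the reset.}
Write $\xi=x_{K-1}^{(t)}$, $\gamma=f_{itt}/2\ne0$ and $\theta=1-\lambda_t/\lambda_i\notin\{0,1\}$. Then $|\xi|\asymp N$ and $x_K^{(t)}=\theta\xi+o(N)$. By \eqref{eq:H},
\[
H_{K-1}^{it}=\gamma(1+\theta)\xi+o(N),\qquad H_K^{it}=\gamma\theta\xi+o(N).
\]
Now apply \eqref{eq:exact} and \eqref{eq:forget}, with $\alpha_{K-1}=\lambda_i+o(1)$ and $\alpha_K=\lambda_t+o(1)$. We obtain
\begin{align*}
g_K^{(i)}&=-\gamma(1-\theta^2)\xi^2+o(N^2),\\
g_{K+1}^{(i)}&=-\frac{\theta}{1-\theta}\,g_K^{(i)}-\gamma\theta^2\xi^2+o(N^2)=\gamma\theta\xi^2+o(N^2).
\end{align*}
Thus $L_{t+n-1}:=\ell_{K+1}^{(i)}$ satisfies \eqref{eq:levels}. If $t$ is long, the extra step changes this depth by $O(1)$, since $N_{K+1}^2=o(N^2)$. This proves (A) for $t+1$.

The $O(1)$ errors do not accumulate. Each level is defined as an actual depth, and is then carried through at most $n(d+2)$ steps with multipliers $\asymp1$. The errors in (B) and (C) depend only on the errors in (A) for the two preceding values of $t$.

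Finally, $m_k\asymp L_t$ for $T_t\le k<T_{t+1}$. Since $\bar L_{t+n-1}=2\bar L_t$ and $T_{t+n-1}-T_t=(n-1)(d+1)+1$, the theorem follows.
\end{proof}

\begin{remark}
The hypotheses on the eigenvalues and third derivatives in Theorems~\ref{thm:order} and~\ref{thm:delay} are open and dense conditions on the Taylor coefficients of $f$. The open set in Theorem~\ref{thm:delay} is a thin cusp at $x_*$, and we make no claim about typical starting points when $n\ge3$. For $n=2$, we have not shown that \eqref{eq:order} holds almost everywhere in a ball of fixed radius.
\end{remark}

\section{The role of the regularization parameter}\label{sec:par}

The parameter enters the analysis only through the weights $\omega_{k,i}\asymp1$. In the regimes described above, it changes each depth by $O(1)$ per step, while the depths grow geometrically. It can therefore affect when a regime is entered, but not its order.

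Theorems~\ref{thm:ae}(i), \ref{thm:order}(i) and~\ref{thm:delay} hold for all parameter sequences at once. They cover every adaptive rule, including the rule $\tau_k=\mu_k\alpha_{k-1}/\alpha_{k-2}$ of \cite{Xu} and the switching rule of \cite{ZGD}. Theorems~\ref{thm:ae}(ii) and~\ref{thm:order}(ii) concern sequences fixed in advance, which include both original BB methods.

\section{A typical example}\label{sec:ex}

Take $f(u,w)=e^u-u+2(e^w-w)$, $x_0=(\varepsilon^{10},\varepsilon^{16})$, $d=1$ and $\alpha_0\notin\{1,2\}$. By Lemma~\ref{lem:step}, as $\varepsilon\to0$ the gradient components have the exact orders $\varepsilon^a$ listed below, for any parameters $\tau_k$. The last row gives the exponents for the quadratic part of $f$, where no saturation occurs. All entries come from the recurrences, not from floating-point runs.

\begin{center}
\begin{tabular}{l|cccccccccc}
$k$&0&1&2&3&4&5&6&7&8&9\\\hline
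$|g_k^{(1)}|$&10&10&20&30&30&30&30&50&80&84\\
$|g_k^{(2)}|$&16&16&16&16&24&40&52&52&52&52\\
$\|g_k\|$&10&10&16&16&24&30&30&50&52&52\\\hline
$\|g_k\|$, quadratic part&10&10&16&16&28&34&34&76&76&112
\end{tabular}
\end{center}

By \eqref{eq:return}, the exponents of $\|g_k\|$ at $k=0,8,16,24$ are $10,52,272,1424$. Their successive ratios approach $3+\sqrt5\approx5.236$. The quadratic theory would predict an average factor of $(\sqrt2)^8=16$.

\begin{thebibliography}{99}
\bibitem{AX} C. An and X. Xu. Regularized Barzilai-Borwein method. arXiv:2211.06624.
\bibitem{BB} J. Barzilai and J. M. Borwein. Two-point step size gradient methods. \emph{IMA J. Numer. Anal.}, 8:141--148, 1988.
\bibitem{Dai} Y.-H. Dai. A new analysis on the Barzilai-Borwein gradient method. \emph{J. Oper. Res. Soc. China}, 1:187--198, 2013.
\bibitem{DF} Y.-H. Dai and R. Fletcher. On the asymptotic behaviour of some new gradient methods. \emph{Math. Program.}, 103:541--559, 2005.
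\bibitem{DHSZ} Y.-H. Dai, W. W. Hager, K. Schittkowski and H. Zhang. The cyclic Barzilai-Borwein method for unconstrained optimization. \emph{IMA J. Numer. Anal.}, 26:604--627, 2006.
\bibitem{DL} Y.-H. Dai and L.-Z. Liao. R-linear convergence of the Barzilai and Borwein gradient method. \emph{IMA J. Numer. Anal.}, 22:1--10, 2002.
\bibitem{FMMR} A. Friedlander, J. M. Mart\'inez, B. Molina and M. Raydan. Gradient method with retards and generalizations. \emph{SIAM J. Numer. Anal.}, 36:275--289, 1998.
\bibitem{GuC} R. Gu. Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions. arXiv:2609.25800.
\bibitem{Gu3} R. Gu. Root-superlinear convergence of the three-dimensional Barzilai-Borwein method and the choice of initial points. arXiv:2612.33496.
\bibitem{LJH} D. Li, X. Jiang and M. Hong. Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$. arXiv:2607.21579.
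\bibitem{Ray} M. Raydan. On the Barzilai and Borwein choice of steplength for the gradient method. \emph{IMA J. Numer. Anal.}, 13:321--326, 1993.
\bibitem{Xu} X. Xu. On convergence of regularized Barzilai-Borwein method. arXiv:2512.21972.
\bibitem{YY} S. Yang and Y.-X. Yuan. The sharp worst-case asymptotic rate of the Barzilai-Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839.
\bibitem{ZGD} B. Zhou, L. Gao and Y.-H. Dai. Gradient methods with adaptive step-sizes. \emph{Comput. Optim. Appl.}, 35:69--86, 2006.
\end{thebibliography}

\end{document}
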